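# When Does Local Exploration Climb? A Dichotomy for Two-Parameter Interference Coordination

Claude

*Autonomous unpublished manuscript*

**Summary**

Interference coordination parameters can be tuned online by local exploration: a controller samples the configurations around its current one, moves to the best according to its estimates, and repeats. With one parameter and a unimodal response, any preference for better configurations gives a convergence time at most quadratic in the number $M$ of configurations. This work determines which transition rules keep that property with two parameters. For symmetric, continuous, memoryless rules that prefer better actions, there are only two possibilities. A rule that satisfies a detailed balance identity has worst-case convergence time $\Theta(M^2)$. Every other rule has worst-case convergence time $e^{\Theta(M)}$. Moving to the best estimate is of the first kind if and only if the estimation errors follow a Gumbel law. With Gaussian samples, the Markov model of Local Exploration with Optimal Stopping (LEOS) needs exponential time for every fixed sample budget and rejection boundary. We also give a concave response on which moving to the best Gaussian estimate loses performance at a linear rate forever.

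**KEYWORDS:** Local exploration, unimodal bandits, detailed balance, convergence time, noisy local search

## 1 | INTRODUCTION

Interference coordination in heterogeneous networks is governed by two parameters, the Almost Blank Subframe ratio and the Cell Range Extension bias. Alcaraz et al. [1] exploit the unimodal dependence of the throughput on this pair. Their algorithm, LEOS, samples a $3\times3$ region of configurations until a sequential test stops it or a budget of $N$ samples runs out. It then recenters the region at the empirical best action. The budget is bounded because the network keeps changing.

A bounded budget cannot reliably order actions whose performances are close. With one parameter, such errors do little harm. If the better neighbor is at least as likely to be chosen as the worse one, the region approaches the optimum at least as fast as a simple random walk. The analysis in [1] treats one parameter, through a birth-death chain, and regards the passage to two parameters as routine.

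This raises a question: *which ways of choosing the next region climb every two-parameter unimodal response in polynomial time?* One might expect a preference for better actions to be enough. It is not, because the grid has cycles. Selection errors can create a net circulation around a cycle, and a sequence of such cycles can push the controller away from the optimum. We show that this happens on some response unless the rule satisfies an exact identity.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 presents the dichotomy, which Section 5 applies to specific rules. Section 6 gives the concave example and Section 7 concludes. The proofs are in the Appendix.

## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

Combes and Proutiere [2] obtain asymptotically optimal regret for unimodal bandits by accumulating observations. Their sliding window analysis limits the time during which neighboring actions are nearly tied. The bounds in [1] depend on the probability of misidentifying the best local action. Our responses contain near ties, so they contradict neither result.

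Simulated annealing with noisy evaluations converges if the noise decreases fast enough [3,4]. For fixed Gaussian noise, Ceperley and Dewing [5] restore detailed balance with a penalty term, and Ball et al. [6] use sampling noise as a temperature. Related balance conditions appear in the design of local Monte Carlo proposals [7]. These works use balance as a design tool. We prove that it is necessary for polynomial convergence.

Noise is known to make particular evolutionary algorithms superpolynomial on particular hypercube benchmarks [8,9,10]. Other work identifies landscapes on which many local search methods are efficient [11]. Here the dimension is two, the noise can be arbitrarily small, and the objects classified are the rules. We know of no earlier classification of this kind.

Several ingredients are borrowed. Turning a violation of detailed balance into transport is the principle of Brownian ratchets [12]. Our first step is a form of Kolmogorov's cycle criterion [13]. The last step of our characterization of Gumbel noise is Yellott's theorem on Luce's choice axiom [14].

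### 2.2 | Contribution

- We characterize the monotone rules with polynomial convergence time and show that nothing lies between quadratic and exponential.
- We show that Gumbel errors are the only ones under which moving to the best estimate is safe. The worst-case long-term regret is $O(\log M)$ for Gumbel errors and $\Theta(M)$ for Gaussian errors.
- We show that no fixed budget or rejection boundary removes the obstruction from the Markov model of LEOS.
- We show that concavity of the response does not prevent downhill drift.

## 3 | THE LOCAL EXPLORATION PROBLEM

### 3.1 | Unimodal Structure

The action set is $\mathcal A=\{1,\dots,L\}^2$, and $M=L^2$. Two distinct points of $\mathbb Z^2$ are *neighbors* if each coordinate differs by at most one. A response $\mu:\mathcal A\to\mathbb R$ is *unimodal* if every action except one, $a^*$, has a strictly better neighbor. We write $\Delta_a=\mu(a^*)-\mu(a)$.

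### 3.2 | Transition Rules

Let $Y_k$ be the central action at stage $k$. As in the Markov model of [1, Section 6.1], each stage depends only on the current region, so no observations are carried between stages.

A *rule* assigns a probability vector $(P_0,\dots,P_8)$ to each $(t_0;t_1,\dots,t_8)\in\mathbb R\times[-\infty,\infty)^8$. Here $t_0$ is the expected performance of the center and $t_1,\dots,t_8$ are those of its neighbors, with $-\infty$ for a missing neighbor. Action $i$ becomes the next center with probability $P_i$. The controller need not know the $t_i$: the rule describes the outcome of its sampling procedure. We require:

- **(R1)** Permuting $t_1,\dots,t_8$ permutes $P_1,\dots,P_8$ in the same way.
- **(R2)** $P$ is continuous, including at $-\infty$.
- **(R3)** For $i\ge1$, $P_i>0$ if and only if $t_i>-\infty$.

A rule is *monotone* if $t_i\ge t_j$ implies $P_i\ge P_j$ for $i,j\ge1$. It is *shift-invariant* if adding a constant to all the $t_i$ leaves $P$ unchanged.

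### 3.3 | Performance Metrics

A *move* is a stage in which the center changes. The *move chain* is $\{Y_k\}$ with the other stages removed. Let $T$ be the number of moves needed to reach $a^*$, and let $\pi$ be the stationary distribution of $\{Y_k\}$. The worst-case convergence time and long-term regret are
$$\tau(M)=\sup_{\mu,\,Y_0}E[T],\qquad \rho(M)=\sup_\mu\sum_a\pi(a)\Delta_a,$$
where $\mu$ ranges over unimodal responses. We write $\tau_B(M)$ when $\mu$ is also restricted by $|\mu|\le B$.

Lower bounds on $T$ also apply to the number of samples. Conversely, if a stage uses at most $N$ samples and leaves a suboptimal center with probability at least $\eta$, the expected number of samples is at most $NE[T]/\eta$. The regret $\rho$ counts the central action only. Asymptotic statements refer to a fixed rule and $L\to\infty$.

## 4 | PERFORMANCE ANALYSIS

### 4.1 | Balanced Rules

A rule is *balanced* if there is a symmetric function $c:\mathbb R^2\to(0,\infty)$ such that
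$$\frac{P_i}{P_j}=\frac{c(t_0,t_i)}{c(t_0,t_j)}\tag{1}$$
for all $i,j\ge1$ with $t_i,t_j$ finite, whenever $\max_{l\ge1}t_l\ge t_0$. Away from the optimum, the move chain of a balanced rule is thus a random walk on an electrical network with conductances $c$.

Balance plays no role with one parameter. There, every monotone rule moves toward $a^*$ with probability at least $1/2$, so $E[T]\le M^2$.

### 4.2 | Worst Case Model

A *pattern* is a finite connected set $V\subset\mathbb Z^2$, with $|V|\ge2$, together with heights $h:V\to\mathbb R$. Giving height $-\infty$ to all other points defines an irreducible chain on $V$.

For even $R\ge6$, the *ring* is the cycle $\{(i,j):|i|+|j|=R\}$. An *island* is a pattern consisting of a ring and some points inside it, such that:

1. the ring vertices and their neighbors in $V$ have a common height $z$;
2. every vertex has a path to the ring along which $h$ does not decrease.

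Let $\nu$ be a stationary measure of the move chain $Q$ on an island. The *flow* from $v$ to $w$ is $\nu(v)Q(v,w)$. By (R1), a ring vertex $v$ sends the same flow $\varphi(v)=\nu(v)/\deg(v)$ along each of its edges. The island is *polarized* if $\varphi$ is not constant on the ring.

**Lemma 1.** Every unbalanced rule has a polarized island.

*Proof.* See Appendix A.1.

A polarized island acts like a battery, and our worst-case responses connect many copies of it in series. The next lemma turns patterns into responses.

**Lemma 2.** Let $(V,h)$ be a pattern in $\mathcal A$ in which every vertex $v$ has a nondecreasing path to a vertex $q$. Let $D(v)$ be the length of the shortest such path. Then:

(a) $\tau(M)$ is at least the expected number of moves to reach $q$ in $(V,h)$, from any start;

(b) for every $\varepsilon>0$, $\rho(M)$ is at least the long-term regret on $(V,h-\varepsilon D)$.

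*Proof.* See Appendix A.2.

### 4.3 | Performance Bounds

**Theorem 1 (dichotomy).** Consider a monotone rule.

(a) If it is balanced, then $\tau(M)\le8M^2$ and $\tau(M)=\Theta(M^2)$.

(b) If it is unbalanced, then $\tau(M)=e^{\Theta(M)}$. Moreover, $\tau_B(M)=e^{\Theta(\sqrt M)}$ for every sufficiently large fixed $B$.

The bound $\tau(M)\ge e^{\Omega(M)}$ holds for every unbalanced rule, monotone or not.

*Proof.* See Appendix A.3.

Slow convergence would matter little if the controller were delayed only among nearly optimal actions. The next result shows that the loss can be large.

**Theorem 2 (long-term regret).** Every unbalanced shift-invariant rule has $\rho(M)=\Omega(M)$.

*Proof.* See Appendix A.4.

## 5 | APPLICATION TO SPECIFIC RULES

### 5.1 | Moving to the Best Estimate

Let $F$ be a continuous distribution function with unbounded support. The rule $P^F$ adds independent errors with law $F$ to the performances in the region and selects the largest result. It describes, for example, sampling all local actions equally often under additive noise. It satisfies (R1)–(R3), is monotone and shift-invariant, and leaves a suboptimal center with probability at least $1/2$.

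**Theorem 3.** $P^F$ is balanced if and only if $F$ is a Gumbel law, $F(x)=\exp(-e^{-(x-m)/b})$ with $b>0$.

(a) For a Gumbel law, $\tau(M)=\Theta(M^2)$ and $\rho(M)\le b\ln(9M)$.

(b) For every other law, $\tau(M)=e^{\Theta(M)}$ and $\rho(M)=\Omega(M)$.

(c) For a Gaussian law of variance $\sigma^2$, $\rho(M)=\Theta(\sigma M)$.

*Proof.* See Appendix A.5.

### 5.2 | LEOS

Let the samples be independent Gaussians with variance $\sigma^2$. A LEOS stage samples each local action once and then follows an upper confidence bound index, breaking ties at random. Let $n_a$ and $\hat\mu_a$ be the counts and sample means, and let $\hat a$ be the empirical best action. The stage ends, and selects $\hat a$, when $N$ samples have been taken or
$$\min_{a\ne\hat a}\ \frac{n_an_{\hat a}}{n_a+n_{\hat a}}\,\frac{(\hat\mu_{\hat a}-\hat\mu_a)^2}{2\sigma^2}>\xi(\hat\mu_{\hat a}).\tag{2}$$
We let a missing neighbor use up one sample. This convention does not affect the next theorem, whose patterns can be kept away from the border of the grid.

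**Theorem 4.** For every $\sigma>0$, $N\ge9$ and measurable boundary $\xi:\mathbb R\to\mathbb R$, this procedure is an unbalanced rule, so $\tau(M)\ge e^{\Omega(M)}$. If $\xi$ has a finite limit at $+\infty$, as the sigmoid boundaries of [1] do, then also $\rho(M)=\Omega(M)$.

*Proof.* See Appendix A.6.

Every stage samples its center, so the regret bound also holds per sample, up to a factor $N$.

### 5.3 | A Balanced Alternative

A bounded budget is not itself the obstacle. The penalty rule of [5] picks one of the eight directions uniformly and, for even $N$, takes $N/2$ samples from the center and $N/2$ from that neighbor, if it exists. Let $G$ be the estimated gain and $b=2\sigma/\sqrt N$ its standard deviation. The rule moves with probability $\min\{1,e^{G/b-1/2}\}$.

When the true gain is $\delta$, the acceptance probability $\alpha(\delta)$ is increasing and satisfies $\alpha(\delta)=e^{\delta/b}\alpha(-\delta)$ [5]. The rule is therefore monotone and balanced, with $c(s,t)=e^{s/b}\alpha(t-s)$. By Theorem 1, it reaches the optimum of every unimodal response in $O(NM^2)$ expected samples.

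## 6 | A CONCAVE EXAMPLE

The responses behind Theorem 1 are winding, but downhill drift also occurs along a straight ridge. Let $u=i-4j$ and
$$\mu(i,j)=\varepsilon i-\max\{u-4,0\}-H\operatorname{dist}(u,[0,5]).\tag{3}$$
This function is concave and Lipschitz on $\mathbb R^2$, and unbounded above.

**Theorem 5.** There are $\varepsilon,H>0$ such that every point of $\mathbb Z^2$ has a strictly better neighbor under (3), and yet $P^F$ with standard Gaussian errors satisfies, from every start,
$$\lim_{k\to\infty}\mu(Y_k)/k<0\quad\text{almost surely.}$$

*Proof.* See Appendix A.7.

## 7 | CONCLUSIONS

With two parameters, unimodality and a preference for better actions do not ensure that local exploration climbs in polynomial time. The missing condition is detailed balance. Selecting the empirical best action violates it under Gaussian noise, with or without the LEOS stopping test, whereas a penalized comparison satisfies it with the same budget.

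Two questions remain. Our results are asymptotic and do not measure the effect on small grids such as the $7\times10$ grid simulated in [1]. They also concern the Markov model of LEOS, and do not cover the reuse of observations across stages through a sliding window.

## APPENDIX A | PROOFS

Constants denoted by $C$ do not depend on $L$ and may change from line to line.

### A.1 Proof of Lemma 1

Assume that no island is polarized. We construct $c$ and prove (1) by induction on the number $d$ of finite neighbors. For $d=1$ there is nothing to prove.

**Two neighbors.** Let $O(s,t,u)=P_2/P_1$, evaluated at $(t;s,u,-\infty,\dots,-\infty)$. By (R1), $O(s,t,u)O(u,t,s)=1$. Call $h_0,\dots,h_{n+1}$ a *valley* if it begins and ends with $z,z$ and is first nonincreasing and then nondecreasing. We claim that every valley satisfies
$$\prod_{i=1}^nO(h_{i-1},h_i,h_{i+1})=1.\tag{A1}$$

Padding with copies of $z$, we may assume that $R=n+1$ is even and at least 6. Place the valley on the diagonal chord $v_0,\dots,v_{n+1}$ from $(-R/2,-R/2)$ to $(R/2,R/2)$. With the ring at height $z$, this is an island. Normalize $\nu$ so that $\varphi=1$.

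The vertex $v_0$ sends total flow 3 and receives flow 2 from the ring, so the edge $v_0v_1$ carries flow 1 in each direction. The same holds at the other end. By conservation, each edge $v_iv_{i+1}$ carries equal flows $f_i$ in its two directions. Since $f_i/f_{i-1}=O(h_{i-1},h_i,h_{i+1})$ and $f_0=f_n=1$, we obtain (A1).

Define
$$k_s(t)=O(s,s,t),\qquad W(s,t)=k_s(t)/k_t(s).\tag{A2}$$
For $z\ge\max\{s,t\}$, the valley $z,z,s,s,t,t,z,z$ gives $W(z,s)W(s,t)W(t,z)=1$. This identity is invariant under cyclic permutation, so it holds for all real triples. Taking $z=0$ shows that
$$c(s,t)=W(0,s)\,k_s(t)$$
is symmetric.

Now let $t\le z=\max\{s,u\}$. Compare (A1) for the valleys $z,z,s,s,t,u,u,z,z$ and $z,z,s,s,t,t,u,u,z,z$. Canceling common factors leaves
$$O(s,t,u)=O(s,t,t)\,O(t,t,u)=\frac{k_t(u)}{k_t(s)}=\frac{c(t,u)}{c(t,s)}.$$
This is (1) for $d=2$.

**More neighbors.** Let $3\le d\le8$ and $t_0\le z=\max\{t_1,\dots,t_d\}$. List the eight directions with the four diagonals first, then $(\pm1,0)$, then $(0,\pm1)$. Let $\mathcal E=\{e_1,\dots,e_d\}$ consist of the first $d$.

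Form an island from the ring with $R=6$, the origin, and all positive integer multiples of the $e_i$ inside the ring. Give height $t_0$ to the origin, $t_i$ to $e_i$, and $z$ to all other vertices. Every vertex has a neighbor at least as high as itself.

Apart from the origin, only the vertices $e$ and $2e$, for $e\in\mathcal E$, can have a neighbor below $z$. Up to symmetry, their possible neighbors are:

| Vertex | Possible neighbors |
|---|---|
| $(1,1)$ | $(0,0),(2,2),(1,0),(2,0),(0,1),(0,2)$ |
| $(2,2)$ | $(1,1),(3,3)$ |
| $(1,0)$ | $(0,0),(2,0),(1,\pm1),(0,\pm1)$ |
| $(2,0)$ | $(1,0),(3,0),(1,\pm1)$ |

Their degrees are at most 2 if $d\le4$, at most 4 if $d\le6$, and at most 6 otherwise. In each case they are less than $d$.

Write $c_{vw}=c(h(v),h(w))$ and $\bar c(v)=\sum_{w\sim v}c_{vw}$. By the induction hypothesis and (R1), $Q(v,w)=c_{vw}/\bar c(v)$ for every $v\ne0$. Put $\psi=\nu/\bar c$. Stationarity at any $v\notin\mathcal E$ reads
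$$\bar c(v)\psi(v)=\sum_{w\sim v}c_{vw}\psi(w).\tag{A3}$$

The island is not polarized, so we may take $\psi=1$ on the ring. For diagonal $e$, applying (A3) at $3e$ and then at $2e$ gives $\psi(2e)=\psi(e)=1$. For horizontal or vertical $e$, apply it successively at $6e,5e,4e,3e,2e$. Each equation has just one value not yet known to equal 1, so $\psi=1$ on this ray too. Finally, (A3) at the origin gives $\psi(0)=1$.

Stationarity at $e\in\mathcal E$ now reads $\bar c(e)=\bar c(e)-c_{0e}+\bar c(0)Q(0,e)$. Hence $Q(0,e)=c_{0e}/\bar c(0)$, which is (1). □

### A.2 Proof of Lemma 2

Each $v\neq q$ has a neighbor $w$ with $h(w)\ge h(v)$ and $D(w)=D(v)-1$. Set $\mu=h-\varepsilon D$ on $V$ and $\mu(a)=-H-\operatorname{dist}(a,V)$ elsewhere, using graph distance. For large $H$, this response is unimodal with optimum $q$.

By (R2), as $H\to\infty$ the transition probabilities from $V$ converge to those of $(V,h-\varepsilon D)$. These converge to those of $(V,h)$ as $\varepsilon\to0$. Applying Fatou's lemma to $E[T]=\sum_{k\ge0}\Pr(T>k)$ gives (a).

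For (b), the chain observed only during its visits to $V$ converges to the irreducible chain on $(V,h-\varepsilon D)$. Thus $\pi(\cdot\mid V)$ converges to the stationary law of that chain. Every action outside $V$ is worse than every action in $V$, and (b) follows. □

### A.3 Proof of Theorem 1

**Balanced rules.** Before reaching $a^*$, the move chain is the network walk with conductances $c(\mu(a),\mu(a'))$. From any start, its expected number of visits to $a$ before reaching $a^*$ is at most $\bar c(a)\mathcal R(a,a^*)$, where $\mathcal R$ is effective resistance [15, Chapter 2].

Monotonicity and (1), applied at $(s;t,t',s,-\infty,\dots)$, show that $c$ is nondecreasing in its second argument. By symmetry it is nondecreasing in both.

Follow best neighbors from $a$ to $a^*$. The first edge has conductance at least $\bar c(a)/8$, and later edges have at least the conductance of the first. Hence $\mathcal R(a,a^*)\le8M/\bar c(a)$. Summing over $a$ gives $E[T]\le8M^2$.

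For the lower bound, take an induced path with $\Omega(M)$ vertices of equal height. Its move chain is a simple random walk, so Lemma 2 gives $\tau(M)=\Omega(M^2)$.

**Upper bounds in (b).** Each move of a monotone rule goes to a best neighbor with probability at least $1/8$. Hence $\tau(M)\le M8^M$. If $|\mu|\le B$, then (R2), (R3) and compactness bound every move probability below by some $\gamma_B>0$. Hence $\tau_B(M)\le L\gamma_B^{-L}$.

**Islands in series.** Let the rule be unbalanced, not necessarily monotone, and take a polarized island. Choose nonadjacent ring vertices $p,q$ with
$$\lambda=\varphi(q)/\varphi(p)<1.$$
Such a pair exists: given two vertices with different values, any third vertex adjacent to neither differs from one of them.

Take $n$ copies of the island. Join $q_k$ in copy $k$ to $p_{k+1}$ in copy $k+1$ by a *link*: an induced path of height $z$ and bounded length that creates no other adjacencies.

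This can be done inside $\mathcal A$ with $n=\Omega(M)$. The points with $i+j$ even induce a square lattice, turned by $45^\circ$, in which the ring bounds a square. Points of this lattice outside the ring have no neighbors strictly inside it. The outward rays from $p$ and $q$ are not adjacent to each other, and they can be continued as nonadjacent induced paths to the midpoints of any two prescribed sides of a sufficiently large fixed box. Arrange $\Omega(M)$ such boxes in serpentine order.

Give each directed edge of copy $k$ its island flow multiplied by $\lambda^k$. Give each directed edge of link $k$ the flow $\lambda^k\varphi(q)=\lambda^{k+1}\varphi(p)$. At every vertex, inflow equals outflow, and the outgoing flows are proportional to the move probabilities. The total outflows therefore form a stationary measure $\nu_n$, and
$$\nu_n(q_n)/\nu_n(p_1)\le C\lambda^n.$$

This ratio is the expected number of visits to $q_n$ during an excursion from $p_1$. An excursion thus reaches $q_n$ with probability at most $C\lambda^n$, and the expected hitting time is at least $\lambda^{-n}/C$. Every vertex has a nondecreasing path to $q_n$, so Lemma 2 gives $\tau(M)\ge e^{\Omega(M)}$.

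**Bounded responses.** Now assume monotonicity. Arrange linked copies in an infinite periodic horizontal row, with $k$ increasing to the right. Observed at the cut vertices $p_k$, the move chain is a homogeneous birth-death chain. The measure $\nu_n$ shows that its ratio of forward to backward probabilities is $\lambda$. By the law of large numbers, the move chain has negative horizontal speed. By bounded convergence and periodicity, there is an integer $s$ such that the expected horizontal displacement after $s$ moves is at most $-2$ from every vertex.

Fill $\mathcal A$ with mutually nonadjacent rows of whole copies, so that every action is within bounded distance of a copy. Give the rightmost column height $z$, and join the last copy of each row to it by a path of height $z$. All remaining actions form the *wall* and have height $-H$, below all other heights.

Every action has a nondecreasing path to a fixed vertex of the rightmost column. Subtracting $\varepsilon D$ makes the response unimodal, and we may let $\varepsilon\to0$ as in Lemma 2. It therefore suffices to bound the hitting time of that column for $\varepsilon=0$, starting in a leftmost copy.

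An *epoch* consists of $s$ moves followed by any further moves needed to leave the wall. A wall vertex with only wall neighbors moves uniformly. Any other wall vertex leaves the wall on its next move with probability at least $1/8$. Epoch lengths therefore have exponential tails, uniformly in $H$ and $L$.

Consider an epoch starting at horizontal coordinate in $[C,L/2]$. As $H\to\infty$, the law of its first $s$ moves converges uniformly to that on the infinite row. We can thus fix $H$, independently of $L$, so that the epoch's horizontal displacement $Z$ has mean at most $-1$. The tail bound then gives $E[e^{\theta Z}]\le1$ for a small fixed $\theta>0$.

We finish with the usual drift argument [16]. Let $X_j$ be the horizontal coordinate after $j$ epochs, stopped once it is at least $L/2$. Then
$$E[e^{\theta X_{j+1}}]\le E[e^{\theta X_j}]+C,$$
where $C$ accounts for epochs starting near the left side. Hence $\Pr(X_J\ge L/2)\le C(J+1)e^{-\theta L/2}$. The probability that one of the first $J$ epochs lasts at least $L/4$ moves is at most $Je^{-\Omega(L)}$. For $J=\lfloor e^{\kappa L}\rfloor$ with $\kappa>0$ small, both probabilities tend to zero. Thus $E[T]\ge J/2$ for large $L$. □

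### A.4 Proof of Theorem 2

Use the serpentine pattern of A.3 with heights $h-\varepsilon D$ and optimum $q_n$. Let block $V_k$ consist of copy $k$ and the interior of its outgoing link, if any. Consecutive blocks are joined by a single edge. We have $D\ge n-k$ on $V_k$, and $D$ changes by a bounded amount across any edge. By shift invariance and (R2), the transition probabilities converge as $\varepsilon\to0$, uniformly in $n$ and in the vertex.

In the stationary move chain, the edge joining $V_k$ to $V_{k+1}$ carries equal flows $f_k$ in its two directions. Consequently, the restriction of the stationary measure to $V_k$ is stationary for the chain in which moves out of $V_k$ are replaced by loops.

These block chains are irreducible and have finitely many shapes, so their stationary laws are uniformly continuous at $\varepsilon=0$. At $\varepsilon=0$ we have $f_k/f_{k-1}=\lambda$. Hence there is $\varepsilon>0$, independent of $n$, for which
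$$f_k/f_{k-1}\le\lambda'=(1+\lambda)/2<1,$$
and the mass of each block is within constant factors of the flows on its joining edges.

Passing from moves to stages divides the mass of each vertex by its probability of moving, which is bounded below. Thus $\pi(V_k)\le C(\lambda')^k$, and the regret is at least
$$\varepsilon\sum_k\pi(V_k)(n-k)\ge\varepsilon(n-C).$$
Since $n=\Omega(M)$, Lemma 2 completes the proof. □

### A.5 Proof of Theorem 3

**Characterization.** With Gumbel errors, $P_i$ is proportional to $e^{t_i/b}$, so (1) holds with $c(s,t)=e^{(s+t)/b}$.

Conversely, suppose that $P^F$ is balanced. For $t\le\min\{s,u,v\}$, the ratio $P_1/P_2$ is the same at $(t;s,u,v,-\infty,\dots)$ and at $(t;s,u,-\infty,\dots)$. Let $t\to-\infty$. The odds of $s$ against $u$ in a three-way comparison then equal their odds $o(s-u)$ in a two-way comparison.

It follows that $o(s-u)\,o(u-v)=o(s-v)$. Since $o$ is positive, continuous and tends to infinity, $o(x)=e^{x/b}$ for some $b>0$. All three-way winning probabilities therefore agree with those for Gumbel errors of scale $b$.

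The remaining step is Yellott's [14], which we include for completeness. For independent errors $\zeta_1,\zeta_2,\zeta_3$, these probabilities determine the law of $(\zeta_1-\zeta_3,\zeta_2-\zeta_3)$. Let $\chi(x)$ be the characteristic function of $F$ divided by the Gumbel characteristic function $\Gamma(1-\mathrm ibx)$, which has no zeros. Then
$$\chi(x)\chi(y)\chi(-x-y)=1.$$
Taking $y=0$ gives $\chi(-x)=1/\chi(x)$ and $|\chi|=1$. Hence $\chi(x+y)=\chi(x)\chi(y)$, and continuity gives $\chi(x)=e^{\mathrm imx}$. Thus $F$ is Gumbel.

**Bounds.** Theorems 1 and 2 give everything except the upper bounds on $\rho$. If $\pi(a)\le Ke^{-\Delta_a/b}$ for all $a$, Jensen's inequality gives
$$\sum_a\pi(a)\Delta_a\le b\ln\sum_a\pi(a)e^{\Delta_a/b}\le b\ln(KM).\tag{A4}$$

For Gumbel errors, put $w=e^{\mu/b}$. The chain is reversible, with $\pi(a)$ proportional to $w(a)\sum_{a'}w(a')$, where the sum runs over the region centered at $a$. Hence $\pi(a)\le9e^{-\Delta_a/b}$, and (A4) proves (a).

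For Gaussian errors, rescale so that $\sigma=1$. By the Markov chain tree theorem [15, Chapter 4], $\pi(a)$ is proportional to the total weight of the spanning trees directed toward $a$, a tree's weight being the product of its transition probabilities. A tree of best neighbors directed toward $a^*$ has weight at least $9^{-M}$.

There are at most $8^M$ trees directed toward $a$, and each contains a path from $a^*$ to $a$. A transition that lowers $\mu$ by $\delta\ge0$ has probability at most $e^{-\delta^2/4}\le e^{1-\delta}$. The bound $e^{1-\delta}$ also holds for $\delta<0$. Therefore $\pi(a)\le(72e)^Me^{-\Delta_a}$, and (A4) proves (c). □

### A.6 Proof of Theorem 4

**The procedure is a rule.** Generate in advance a table of $N$ samples for each local action. Property (R1) is immediate. The law of the table is continuous in total variation, which gives continuity in the finite coordinates, uniformly in the others.

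Suppose that some neighbor means tend to $-\infty$. With probability tending to one, those actions are sampled only once and are not selected. They also do not attain the minimum in (2), provided some neighbor mean stays finite. If none does, the center is selected. In both cases the outcome ceases to depend on the diverging means, which gives (R2).

Finally, an action is selected whenever all its table entries exceed all the other entries. This gives (R3).

**The rule is unbalanced.** If (1) held, the function in (A2) would be $W(s,t)=c(t,t)/c(s,s)$. For every positive integer $n$ we would then have
$$W(0,n)=\prod_{j=0}^{n-1}W(j,j+1).\tag{A5}$$

Let $\gamma>0$ be the probability that $N$ independent $\mathcal N(-1,\sigma^2)$ variables all exceed $2N$ independent $\mathcal N(0,\sigma^2)$ variables. Among three finite actions, one whose mean is within 1 of the best is selected with probability at least $\gamma$.

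An action whose mean is $n$ below the best can be selected only if one of its entries exceeds an entry of the best action. This has probability at most $\delta_n=N^2e^{-n^2/(4\sigma^2)}$. Hence
$$W(j,j+1)\le\gamma^{-2},\qquad W(0,n)\ge(\gamma/\delta_n)^2.$$
The left side of (A5) is $e^{\Omega(n^2)}$ and the right side is at most $\gamma^{-2n}$, a contradiction. Theorem 1 now gives the bound on $\tau$.

**Regret.** With the constant boundary $\xi(+\infty)$, the rule is shift-invariant, so Theorem 2 supplies a response with regret $\Omega(M)$. Add a constant $x$ to this response and use the boundary $\xi$.

Almost surely, none of the finitely many statistics (2) that can be formed from the table equals $\xi(+\infty)$. As $x\to\infty$, the transition matrix therefore converges to that of the constant boundary. The limit is irreducible, so the stationary law and the regret converge too. □

### A.7 Proof of Theorem 5

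Let $0<\varepsilon<1<H$. A strictly better neighbor is $(i+1,j)$ if $u\le3$, $(i+1,j+1)$ if $u\in\{4,5\}$, and $(i-1,j)$ if $u\ge6$.

**The limiting strip.** First take $\varepsilon=0$ and $H=\infty$, which confines the chain to $0\le u\le5$. Points of this strip in the same column or in consecutive columns are neighbors. The column index is therefore a birth-death chain.

In a comparison among $k$ actions of height 0 and one of height $-1$, let $r_k$ be the odds of the lower action against a given higher one. The columns are as follows.

| $i \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Heights | $0,0$ | $0,-1$ | $0$ | $0$ |
| Odds of right against left | $1+r_4$ | $1/2$ | $1/(1+r_3)$ | $2$ |

The product of the odds over one period is $(1+r_4)/(1+r_3)$. We show that it is less than one. With $f$ and $\Phi$ the standard Gaussian density and distribution function,
$$r_k=\frac{\int f(x+1)\Phi(x)^k\,dx}{\int f(x)\Phi(x)^{k-1}\Phi(x+1)\,dx}=E_k[g].$$
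Here $E_k$ uses the density proportional to the integrand in the denominator, and
$$g(x)=\frac{m(x)}{m(x+1)},\qquad m(x)=\frac{\Phi(x)}{f(x)}=\int_0^\infty e^{xy-y^2/2}\,dy.$$
The integral representation shows that $m$ is strictly log-convex, so $g$ is strictly decreasing. Since $\Phi$ is strictly increasing, the two are negatively correlated, and
$$r_4=E_3[g\Phi]/E_3[\Phi]<E_3[g]=r_3.$$
The periodic birth-death chain thus has speed $-v_0$ for some $v_0>0$.

**Finite $H$ and positive $\varepsilon$.** Differences of $\mu$ within a region depend on the center only through $u$. Hence $U_k=u(Y_k)$ is an irreducible Markov chain on $\mathbb Z$, and it determines the law of the next step of $Y_k$.

Let $d_k=\operatorname{dist}(U_k,[0,5])$, which changes by at most 5 per stage. There is $\delta_H\to0$, independent of $u$ and $\varepsilon$, such that with probability at least $1-\delta_H$ the value $d_k$ decreases if it is positive and stays zero otherwise. Indeed, every action that would violate this is at least $H-12$ below some action of the region. Therefore
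$$E[d_{k+1}-d_k\mid U_k]\le6\delta_H-\mathbf 1_{\{d_k>0\}}.$$

For large $H$, Foster's criterion shows that $U_k$ is positive recurrent. Summing the inequality over $k$ bounds its stationary mass outside $[0,5]$ by $6\delta_H$. As $H\to\infty$ and $\varepsilon\to0$, its stationary law therefore converges to that of the strip, and the stationary mean horizontal step converges to $-v_0$.

Fix $H$ and $\varepsilon>0$ for which this mean is $-v<0$. By the ergodic theorem, the horizontal coordinate of $Y_k$ divided by $k$ tends almost surely to $-v$. Likewise $U_k/k$ converges, and its limit is zero because $U_k$ is recurrent. By (3), $\mu(Y_k)/k\to-\varepsilon v<0$. □
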